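# On the Epidemic Threshold under Census-Preserving Increases in Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SIS model with Markovian mobility, speeding up all travel by a common factor never raises the reproduction number $R_0$. We ask what happens when travel increases unevenly, with no transition rate lowered and the stationary population distribution unchanged. We prove that $R_0$ grows by at most the factor $1/(1-\cos(\pi/\ell))$, where $\ell$ is the length of the longest directed cycle of the original, strongly connected, mobility graph. If new routes may be opened, this factor is optimal for every graph and every stationary distribution. We also determine all mobility models for which no such increase raises $R_0$, whatever the infection and recovery rates. If new routes are allowed, these are the reversible models. If only existing routes may be used, they are the models in which each block of the graph is reversible or is a single directed cycle.

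## I. INTRODUCTION

Travel carries an infection to new regions, but it also moves infected individuals out of the regions where transmission is easiest. In patch models with frequency-dependent incidence [2], the second effect can eliminate a disease that would persist in isolation.

Abhishek and Srivastava [1] study such a model, in which individuals move according to a continuous-time Markov chain. They give a sufficient condition for stability of the disease-free equilibrium in terms of an eigenvalue $\lambda_2$ of the symmetrized mobility Laplacian, which they interpret as the intensity of mobility. They also compare networks with the same stationary population distribution, which we call the *census*. At a fixed census, added travel never lowers $\lambda_2$, so their condition can only become easier to meet. Is stability itself preserved by added travel? If not, how much can be lost, and on which networks?

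The answer is known when all rates are multiplied by one factor. The growth rate is then nonincreasing by Karlin's theorem and its extensions [3], [4], and so is $R_0$ [5], [6]. This principle can fail when only one of several mixing processes is varied [7]. The influence of network structure on invasion has been studied through perturbation expansions [8], [9]. For reversible chains, monotonicity in the individual rates follows from the Rayleigh quotient, as in Peskun's ordering of Monte Carlo samplers [10]. That ordering extends beyond reversible chains only under additional structure [11]. To our knowledge, neither the largest possible effect of added travel on $R_0$ nor the class of networks where it is always harmless has been determined. The second question parallels the classification of road networks that avoid Braess's paradox [12].

We make three contributions, all for a fixed census. First, we show that added travel multiplies $R_0$ by at most $1/(1-\cos(\pi/\ell))$, and that this bound is optimal on every strongly connected digraph when new routes are allowed. It equals $2$ for $\ell=3$ and grows like $2\ell^2/\pi^2$. Second, we extend Karlin's theorem to uneven increases: if every existing rate is multiplied by at least this factor, then $R_0$ cannot rise, and no smaller factor has this property. Third, we classify the mobility models for which added travel never raises $R_0$.

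Cycle lengths have been used before to locate complex eigenvalues [13] and to prove sector conditions [14]. Here we use them to control the Donsker–Varadhan functional [15], through a sharp inequality of Wirtinger type for the gap between arithmetic and geometric means.

Section II sets up the model and a variational formula for $R_0$. Section III contains the results, Section IV gives examples, and Section V concludes. Two proofs are deferred to the Appendix.

*Mathematical notation:* We write $x\gg0$ if all entries of $x$ are positive, and $x^2$ for the entrywise square. The spectral abscissa and spectral radius are $\mu(\cdot)$ and $\rho(\cdot)$. Cycles are simple and directed, and a pair of opposite arcs is a cycle of length $2$. A node set is *strongly connected* if the subgraph it induces is. A *block* of a digraph is a maximal connected subgraph of the underlying undirected graph that has no cut vertex, taken with its arcs.

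## II. SIS Model under Added Mobility

Consider $n\ge2$ regions forming the node set $\mathcal V$ of a digraph $\mathcal G$. Individuals move according to a generator $Q$, where $q_{ij}>0$ for $i\neq j$ exactly when $(i,j)$ is an arc of $\mathcal G$. Let $B=\operatorname{diag}(\beta_i)$ and $D=\operatorname{diag}(\delta_i)$ contain the infection and recovery rates. The infected fractions $p$ and population fractions $x\gg0$ obey [1]
$$\dot p=(B-D-L(x))p-\operatorname{diag}(p)Bp,\qquad \dot x=Q^\top x, \tag{1}$$
where $(L(x)p)_i=\sum_{j\ne i}q_{ji}\frac{x_j}{x_i}(p_i-p_j)$.

**Assumption 1.** The digraph $\mathcal G$ is strongly connected, $\beta_i>0$ and $\delta_i\ge0$ for all $i$, and $D\neq0$. □

This assumption holds throughout. The census is the probability vector $v\gg0$ with $v^\top Q=0$. Put $V=\operatorname{diag}(v)$. Since $L(v)=-V^{-1}Q^\top V$, the reproduction number of [1] equals
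$$R_0(Q)=\rho\big((D-Q)^{-1}B\big),$$
and $R_0(Q)-1$ has the sign of $\mu(B-D+Q)$. By [1, Theorem 1], the disease-free equilibrium is globally asymptotically stable if $R_0\le1$. If $R_0>1$, an endemic equilibrium attracts every solution with $p(0)\ne0$.

A *circulation* is a nonnegative matrix $F$ with zero diagonal such that $F\mathbf 1=F^\top\mathbf 1$. Its Laplacian is $A_F=\operatorname{diag}(F\mathbf 1)-F$. Generators with census $v$ correspond to circulations through the *flow* $F_{ij}=v_iq_{ij}$, $i\ne j$, so that $Q=-V^{-1}A_F$. The generator is *reversible* if $F$ is symmetric. We write $\bar Q$ for the reversible generator with flow $\bar F=(F+F^\top)/2$.

For a cycle $C$, let $F^C$ be the circulation equal to $1$ on its arcs and $0$ elsewhere, and let $A_C$ be its Laplacian. Every circulation is a nonnegative combination of the $F^C$ over cycles in its support.

We write $Q'\succeq Q$ if $Q'$ is a generator with the same census as $Q$ and $q'_{ij}\ge q_{ij}$ for all $i\neq j$. Equivalently, $F'-F$ is a circulation. Unless stated otherwise, $Q'$ may use arcs outside $\mathcal G$. We call a change from $Q$ to $Q'$ *harmless* if $R_0(Q')\le R_0(Q)$ for all $B$ and $D$. Since $R_0$ scales linearly with $B$, this is the same as saying that the change never destabilizes the disease-free equilibrium.

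For a circulation $F$ and $g\gg0$, define
$$J_F(g)=\sup_{y\gg0}\sum_{i,j}F_{ij}\,g_i\Big(1-\frac{y_j}{y_i}\Big)\ \ge 0. \tag{2}$$
The following is a form of the Donsker–Varadhan formula [15]. We include its short proof.

**Proposition 1 (*Variational formula*).** If $Q$ has census $v$ and flow $F$, then
$$\frac1{R_0(Q)}=\min_{g\gg0}\frac{\sum_iv_i\delta_ig_i+J_F(g)}{\sum_iv_i\beta_ig_i}. \tag{3}$$

*Proof.* Let $r_i=\beta_i/R_0-\delta_i$. The Perron vector $b\gg0$ of $(D-Q)^{-1}B$ satisfies $(\operatorname{diag}(r)+Q)b=0$. Write the left Perron vector of this irreducible Metzler matrix as $Va$, with $a\gg0$. Then
$$(A_Fb)_i=v_ir_ib_i,\qquad (A_F^\top a)_i=v_ir_ia_i. \tag{4}$$
Taking $y=b$ in (2) gives $J_F(g)\ge\sum_iv_ir_ig_i$ for every $g\gg0$.

By (4), $\Phi_{ij}=a_iF_{ij}b_j$ is a circulation. For $g_i=a_ib_i$ and any $y_i=b_ie^{\phi_i}$,
$$\sum_{i,j}F_{ij}g_i\frac{y_j}{y_i}=\sum_{i,j}\Phi_{ij}e^{\phi_j-\phi_i}\ge\sum_{i,j}\Phi_{ij}(1+\phi_j-\phi_i)=\sum_{i,j}\Phi_{ij}.$$
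Thus $y=b$ is optimal for this $g$, and $J_F(g)=\sum_iv_ir_ig_i$. Rearranging gives (3). ∎

**Remark 1 (*Why the census is fixed*).** A change to an irreducible generator with census $v'\ne v$ is never harmless. Choose $z$ with $v^\top z<0<v'^\top z$, and take $B-D=\epsilon\operatorname{diag}(z)$. The two growth rates are $\epsilon v^\top z+O(\epsilon^2)$ and $\epsilon v'^\top z+O(\epsilon^2)$, so stability is lost for small $\epsilon>0$. □

## III. Analysis of SIS Model under Added Mobility

Let $\ell$ be the length of the longest cycle of $\mathcal G$, and put
$$\kappa=1-\cos(\pi/\ell)\in(0,1].$$

**Theorem 1 (*Largest effect of added mobility*).** Fix a strongly connected digraph $\mathcal G$, a census $v$ and a number $\alpha\ge1$. For generators $Q$ with digraph $\mathcal G$ and census $v$, the following hold.

(i) For all $B$, $D$ and all $Q'\succeq\alpha Q$,
$$R_0(Q')\le\max\Big\{1,\frac1{\alpha\kappa}\Big\}\,R_0(Q).$$

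(ii) The constant in (i) is the supremum of $R_0(Q')/R_0(Q)$ over $Q$, $B$, $D$ and $Q'\succeq\alpha Q$. This remains true if the added flow $F'-\alpha F$ is required to be symmetric.

(iii) For each $Q$, $B$ and $D$,
$$\tfrac12R_0(\bar Q)\le\sup_{Q'\succeq Q}R_0(Q')\le R_0(\bar Q)\le R_0(Q)/\kappa .$$

*Proof.* Statement (ii) is proved in Appendix A. The other two rest on the following inequality.

**Lemma 1.** Let $k\ge2$ and $f_1,\dots,f_k>0$, with $f_{k+1}=f_1$. Then
$$\Big(1-\cos\frac\pi k\Big)\Big(\sum_{i=1}^kf_i^2-k\prod_{i=1}^kf_i^{2/k}\Big)\le\frac12\sum_{i=1}^k(f_i-f_{i+1})^2. \tag{5}$$

*Proof of Lemma 1.* The right side is unchanged when a constant is added to $f$, so we maximize the left side over such shifts. Let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the uniform distribution on the $k$ indices, and let $m=\min_if_i$. For $\tau\ge-m$, put $u=f+\tau\mathbf 1$, let $G(\tau)$ be the geometric mean of $u$, and set
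$$\Psi(\tau)=\langle u\rangle^2-G(\tau)^2.$$
We claim that
$$\Psi(\tau)\le\max\{\Psi(-m),\operatorname{Var}f\}\quad\text{for all }\tau\ge-m. \tag{6}$$

The function $\Psi$ is continuous on $[-m,\infty)$ and smooth in the interior. As $\tau\to\infty$,
$$\log G=\log\langle u\rangle-\frac{\operatorname{Var}f}{2\langle u\rangle^2}+O(\tau^{-3}),$$
so $\Psi\to\operatorname{Var}f$. If (6) fails, then $\Psi$ has an interior maximum at which $\Psi>\operatorname{Var}f$. Since $(G^2)'=2G^2\langle u^{-1}\rangle$, the conditions $\Psi'=0$ and $\Psi''\le0$ read
$$\langle u\rangle=G^2\langle u^{-1}\rangle,\qquad 1-2G^2\langle u^{-1}\rangle^2+G^2\langle u^{-2}\rangle\le0.$$
They imply
$$\operatorname{Cov}(u,u^{-1})=-\frac{\Psi}{G^2},\qquad \operatorname{Var}(u^{-1})\le\langle u^{-1}\rangle^2-\frac1{G^2}=\frac{\Psi}{G^4}.$$
The Cauchy–Schwarz inequality now gives $\Psi^2\le\Psi\operatorname{Var}f$, a contradiction. This proves (6).

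We have $G(-m)=0$. Adding $\operatorname{Var}f$ to (6) at $\tau=0$ therefore gives
$$\langle f^2\rangle-G(0)^2\le\max\big\{\langle(f-m\mathbf 1)^2\rangle,\ 2\operatorname{Var}f\big\}. \tag{7}$$
Let $e=\frac1{2k}\sum_i(f_i-f_{i+1})^2$. The discrete Wirtinger inequalities [16], for a cyclic sequence with a zero entry and for one with zero mean, give
$$e\ge\Big(1-\cos\frac\pi k\Big)\langle(f-m\mathbf 1)^2\rangle,\qquad e\ge\Big(1-\cos\frac{2\pi}k\Big)\operatorname{Var}f.$$
Finally, $1-\cos\frac{2\pi}k=2(1-\cos\frac\pi k)(1+\cos\frac\pi k)\ge2(1-\cos\frac\pi k)$. Together with (7), this proves (5). ∎

**Comparison with the Dirichlet form:** For a circulation $F$, let
$$E_F(f)=\frac12\sum_{i,j}F_{ij}(f_i-f_j)^2=\sum_{i,j}F_{ij}f_i(f_i-f_j).$$
For $f\gg0$ we have
$$J_F(f^2)\ge E_F(f),\quad\text{with equality if $F$ is symmetric.} \tag{8}$$
The inequality follows by taking $y=f$ in (2). The equality follows from $f_i^2y_j/y_i+f_j^2y_i/y_j\ge2f_if_j$.

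Along a cycle $C$ of length $k\le\ell$, the ratios $y_j/y_i$ have product one. The arithmetic–geometric mean inequality and Lemma 1 give
$$J_{F^C}(f^2)\le\sum_{i\in C}f_i^2-k\prod_{i\in C}f_i^{2/k}\le\frac1\kappa E_{F^C}(f).$$
As functions of $F$, $J_F$ is subadditive and positively homogeneous, and $E_F$ is linear. Decomposing the flow of $Q$ into cycles, we obtain
$$\kappa J_F(f^2)\le E_F(f). \tag{9}$$

**Bounds on the reproduction number:** If $Q'\succeq\alpha Q$, then (8) and (9) give
$$J_{F'}(f^2)\ge E_{F'}(f)\ge\alpha E_F(f)=\alpha J_{\bar F}(f^2)\ge\alpha\kappa J_F(f^2).$$
Hence the numerator in (3) for $Q'$ is at least $\min\{1,\alpha\kappa\}$ times that for $Q$, which proves (i). With $\alpha=1$, the same chain gives the last two inequalities in (iii). For the first, note that $2\bar Q\succeq Q$, and that $R_0(2\bar Q)\ge\frac12R_0(\bar Q)$ by (3). ∎

**Corollary 1 (*Robust stability of the disease-free equilibrium*).** The following hold for model (1).

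(i) If $R_0(Q)\le\kappa$, the disease-free equilibrium is globally asymptotically stable under every $Q'\succeq Q$. If also $x(0)=v$, then $p(t)\to0$ under every piecewise continuous schedule $Q'(t)\succeq Q$.

(ii) If the disease-free equilibrium is globally asymptotically stable under $Q$, it remains so under every $Q'\succeq Q/\kappa$.

(iii) For every $\mathcal G$ with $\ell\ge3$ and every $v$, each of (i) and (ii) fails for suitable rates if $\kappa$ is replaced by any $\kappa'\in(\kappa,1]$.

*Proof.* For constant $Q'$, statements (i) and (ii) follow from Theorem 1(i).

For a schedule with $x(0)=v$, we have $x(t)=v$ at all times. Theorem 1(iii) gives $R_0(\bar Q)\le1$. By (3), (8) and continuity, $\sum_iv_i(\beta_i-\delta_i)p_i^2\le E_F(p)$ for all $p\ge0$. Thus $U=\sum_iv_ip_i^2$ satisfies
$$\tfrac12\dot U=\sum_iv_i(\beta_i-\delta_i)p_i^2-E_{F'(t)}(p)-\sum_iv_i\beta_ip_i^3\le-(\min_i\beta_i)\,U^{3/2},$$
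and $U\to0$.

For (iii), apply Theorem 1(ii) with $\alpha=1$ and with $\alpha=1/\kappa'$. Rescale $B$ so that $R_0(Q)=\kappa'$ in the first case and $R_0(Q)=1$ in the second. ∎

We next determine when added travel causes no loss at all.

**Theorem 2 (*Networks on which added mobility is harmless*).** Let $Q$ be an irreducible generator with digraph $\mathcal G$ and flow $F$.

(i) Every $Q'\succeq Q$ is harmless if and only if $Q$ is reversible. If $Q$ is not reversible, then adding a symmetric flow between a single suitable pair of nodes raises $R_0$ for some $B$ and $D$.

(ii) Every $Q'\succeq Q$ with the same digraph $\mathcal G$ is harmless if and only if each block of $\mathcal G$ is a single cycle or has $F_{ij}=F_{ji}$ for all its nodes $i,j$.

(iii) No added flow is harmless for all networks. More precisely, for $n\ge3$, every census $v$ and every circulation $H\neq0$, there is an irreducible generator with census $v$ for which adding $H$ is not harmless.

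*Proof.* **Sufficiency in (i) and (ii):** If $F$ is symmetric and $F'\ge F$, then (8) gives
$$J_{F'}(f^2)\ge E_{F'}(f)\ge E_F(f)=J_F(f^2),$$
and (3) shows that the change is harmless.

For (ii), every cycle lies in one block, so $F$ and $F'$ restrict to circulations on each block. The terms of (2) that belong to a block depend only on ratios of $y$ within it. Blocks and cut vertices form a tree, so positive vectors chosen separately on the blocks can be rescaled to agree at the cut vertices. Hence $J_F$ and $J_{F'}$ are the sums of the corresponding functionals of the blocks. On a symmetric block, the preceding comparison applies. On a block that is a cycle, $F'$ is $F$ times a number at least one. Thus $J_{F'}\ge J_F$, and (3) applies again.

**A first-order test:** Write $A=A_F$. Given any $b\gg0$, define $r_i=(Ab)_i/(v_ib_i)$ and choose positive rates with $\beta_i-\delta_i=r_i$. Then $R_0(Q)=1$, and (4) holds for a vector $a\gg0$ that is unique up to scale. For a circulation $H$, perturbation of the simple Perron eigenvalue gives
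$$\frac{d}{ds}\,\mu\big(B-D+Q-sV^{-1}A_H\big)\Big|_{s=0}=-\frac{a^\top A_Hb}{a^\top Vb}.$$
Therefore, if adding $sH$ is harmless for every $s>0$, then
$$a^\top A_Hb\ge0\quad\text{for every }b\gg0. \tag{10}$$

**Statement (iii):** Choose $i,j$ with $H_{ij}>0$. Let $C$ be a cycle through all nodes whose successor map $\sigma$ has $\sigma(j)=i$. Since $n\geq3$, we have $\sigma(i)\notin\{i,j\}$. For $F=F^C$, the second equation in (4) is solved by $a_k=1/b_{\sigma(k)}$. Take $b_j=z^2$, $b_i=z$ and all other entries equal to $1$. For large $z$,
$$a^\top A_Hb=\sum_{k,l}H_{kl}\frac{b_k-b_l}{b_{\sigma(k)}}\le z\sum_{k,l}H_{kl}-z^2H_{ij}<0.$$
So adding $sH$ to $F^C$ is not harmless for some $s>0$. Dividing all rates by $s$ shows that adding $H$ to $F^C/s$ is not harmless.

**Necessity in (i) and (ii):** For a nonempty $S\subseteq\mathcal V$, let $K_S$ be the space of vectors that are constant on $S$. Call $S$ *neutral* if $AK_S=A^\top K_S$. Both $A$ and $A^\top$ have kernel $\operatorname{span}(\mathbf 1)$ and range $\mathbf 1^\perp$. Hence singletons are neutral. Also, $S$ is neutral exactly when the rows of $A$ indexed outside $S$ span the same space as the columns indexed outside $S$.

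If $S\cap T\ne\emptyset$, then $K_{S\cup T}=K_S\cap K_T$ and $K_{S\cap T}=K_S+K_T$. All these spaces contain the common kernel of $A$ and $A^\top$. It follows that the union and the intersection of two intersecting neutral sets are neutral.

**Lemma 2.** Let $C$ be a cycle with node set $S$, not necessarily a cycle of $\mathcal G$. If adding $sF^C$ is harmless for every $s>0$, then $S$ is neutral.

*Proof of Lemma 2.* Take $b=\mathbf 1+\epsilon f$ in (10), and normalize $a$ by $\mathbf 1^\top a=n$. The Perron vector depends analytically on $\epsilon$, and (4) gives $a=\mathbf 1+\epsilon h+O(\epsilon^2)$ with
$$A^\top h=Af. \tag{11}$$
For each $f$, this equation determines $h$ up to an added constant. Since $A_C$ has zero row and column sums, the term of order $\epsilon^2$ in (10) shows that $h^\top A_Cf\ge0$ for every solution $(f,h)$ of (11).

Now let $(f,h)$ be a solution with $f\in K_S$, so that $A_Cf=0$. For any other solution $(f',h')$ and all real $\tau$,
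$$0\le(h'+\tau h)^\top A_C(f'+\tau f)=h'^\top A_Cf'+\tau\,h^\top A_Cf'.$$
Thus $h^\top A_Cf'=0$ for every $f'$, which means that $h\in K_S$. This proves $AK_S\subseteq A^\top K_S$. The two spaces have the same dimension, so they are equal. ∎

Suppose that adding a symmetric flow between any one pair of nodes is harmless. Then all pairs are neutral, and by taking unions so is $\mathcal V\setminus\{w\}$ for each node $w$. Row $w$ of $A$ is therefore proportional to column $w$. They share the entry $A_{ww}>0$, so they are equal. Hence $F$ is symmetric, which completes (i).

Suppose instead that every increase within $\mathcal G$ is harmless. Then the node set of each cycle of $\mathcal G$ is neutral. A strongly connected set with at least two nodes is a connected union of such sets, so it is neutral too. The next lemma, proved in Appendix B, completes (ii).

**Lemma 3.** If every strongly connected node set of an irreducible circulation is neutral, then each block is a single cycle or carries a symmetric flow.

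This concludes the proof of Theorem 2. ∎

**Corollary 2 (*Graphs on which the rates do not matter*).** Census-preserving increases along existing arcs are harmless for every generator with digraph $\mathcal G$ if and only if every block of $\mathcal G$ is a single cycle. If every arc of $\mathcal G$ has an opposite arc, this means that the underlying graph is a tree.

*Proof.* Sufficiency follows from Theorem 2(ii). A block that is not a single cycle has at least three nodes. If the flow on it is symmetric, it contains a cycle $C$ of length at least three, and adding $F^C$ makes the flow asymmetric. So some generator with digraph $\mathcal G$ violates the condition of Theorem 2(ii). Finally, a cycle that contains the opposite of each of its arcs has length two. ∎

**Remark 2 (*Conditions based on $\lambda_2$*).** The number $\lambda_2$ in [1, Corollary 1(iv)] is the second smallest eigenvalue of $A_{\bar F}/\max_iv_i$. When that condition certifies stability for $Q$, it also does so for every $Q'\succeq Q$. By Theorem 1(iii), any sufficient condition with this property forces $R_0(\bar Q)\le2$, whereas $R_0(\bar Q)\le1$ is already sufficient. By Corollary 1(iii), for $\ell\ge3$ every such condition misses stable systems whose $R_0$ is arbitrarily close to $\kappa$. □

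**Remark 3 (*Short round trips*).** The proof of (9) uses only the cycles in one decomposition of $F$. In the upper bounds, $\ell$ may therefore be replaced by the largest cycle length in any such decomposition. □

**Remark 4 (*A matrix inequality*).** The proof of Proposition 1, applied to $r$ shifted by a constant, shows that $\mu(\operatorname{diag}(r)+Q)$ is the maximum of $\sum_iv_ir_ig_i-J_F(g)$ over $g\gg0$ with $v^\top g=1$. By (8) and (9),
$$\mu(\operatorname{diag}(r)+\bar Q)\le\kappa\,\mu(\operatorname{diag}(r)+Q)+(1-\kappa)\max_ir_i.$$
Take $v$ uniform. Then every irreducible nonnegative matrix $N$ with $N\mathbf 1=N^\top\mathbf 1$ and longest cycle length $\ell\geq2$ satisfies
$$\rho\Big(\frac{N+N^\top}2\Big)\le\Big(1-\cos\frac\pi\ell\Big)\rho(N)+\cos\frac\pi\ell\,\|N\|_\infty .$$
This resembles the Haagerup–de la Harpe bound on the numerical radius of a nilpotent operator [17]. □

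## IV. Numerical Illustrations

All values below come from closed formulas. The three explicit examples have uniform census. On a one-way ring with unit rates and a common infection rate $\beta$, the number $z=\beta/R_0$ is the solution of $\prod_i(1+\delta_i-z)=1$ for which all factors are positive.

Three nodes suffice for a loss of stability. Take the ring $1\to2\to3\to1$ with $\beta=3/4$ and $\delta=(0,0,20)$. Then $R_0\approx0.96$. Now add travel at rate $1$ in both directions between nodes $1$ and $2$. The principal submatrix of $Q'$ on these nodes has Perron eigenvalue $\sqrt2-2$, so $R_0(Q')\ge\beta/(2-\sqrt2)>1.28$.

The resulting epidemic can be large. Take a one-way ring with $n=20$ and $\beta=1/2$. Let $\delta_i=0$ for $i\le10$ and $\delta_i=2$ otherwise. Then $z=2-\sqrt2$ and $R_0\approx0.85$, so the disease dies out. Now open all return routes at unit rate. Let $f_i=\sin(\pi i/11)$ for $i\le10$ and $f_i=0$ otherwise, and put $\lambda=2-2\cos(\pi/11)$. By (3), (8) and continuity, $R_0(Q')\ge\beta/\lambda>6.1$.

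Moreover, $\dot p\ge0$ at $p=(1-\lambda/\beta)f$ and $x=v$. Since the dynamics of $p$ are cooperative, the endemic equilibrium lies above this vector. More than $80\%$ of the population at nodes $5$ and $6$ is then infected.

A modest imbalance is enough on a long ring. Let the rates in the two directions be $1$ and $q$, let the infection rate be a common $\beta$, and let recovery occur at only one node. As that recovery rate tends to infinity,
$$\beta/R_0\to1+q-2\sqrt q\cos(\pi/n).$$
For $n=100$, raising $q$ from $0.8$ to $1$ multiplies the limiting $R_0$ by about $12$.

Finally, consider the four graphs simulated in [1], with $n=20$ and increases confined to existing arcs.

| Graph | Supremum of $R_0(Q')/R_0(Q)$ over all rates |
|---|---|
| Line | $1$ |
| Star | $1$ |
| Ring | between $40.6$ and $81.3$ |
| Complete | $1/(1-\cos(\pi/20))\approx81.2$ |

The first two rows follow from Corollary 2, and the last from Theorem 1(i) and (ii). The lower bound for the ring follows from Theorem 1(ii) and (iii) with $Q'=2\bar Q$, which uses no new arcs.

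## V. Conclusions

Added travel can make a disease endemic even when it leaves the population of every region unchanged. If new routes are allowed, this can happen for every nonreversible mobility model and for no reversible one. If only existing routes are used, the only further models that are protected are those assembled from reversible blocks and one-way cycles.

The increase in $R_0$ is at most the factor $1/(1-\cos(\pi/\ell))$, which is optimal on every strongly connected digraph when new routes are allowed. We have not determined the exact factor for a general digraph when increases are confined to its arcs.

## Appendix

### A. Proof of Theorem 1(ii): Optimality of the constant

Taking $B=D$ gives $R_0=1$ for every generator, so the supremum is at least $1$. It remains to approach $1/(\alpha\kappa)$.

Label a longest cycle $C$ of $\mathcal G$ as $1\to2\to\dots\to\ell\to1$. Fix $\eta\in(0,1)$ and put $M=\eta^{1-\ell}$. Let $d_i=0$ for $i<\ell$ and $d_i=M$ for $i\ge\ell$. Take
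$$\beta_i=1/v_i,\qquad \delta_i=d_i/v_i.$$
For a circulation $\Phi$, define $\lambda(\Phi)=-\mu(-A_\Phi-\operatorname{diag}(d))$. This function is continuous. If $\Phi$ is irreducible, then $\lambda(\Phi)$ equals $1/R_0$ for the generator with flow $\Phi$, by (4).

Suppose that $\Phi$ is supported on $\{1,\dots,\ell\}$ and is irreducible there. Then $A_\Phi+\operatorname{diag}(d)$ is block diagonal, and it equals $M$ times the identity on the remaining nodes. Its leading block has an eigenvector $y\gg0$ with $\sum_iy_i=1$. Summing the eigenvalue equations shows that the eigenvalue is $My_\ell\in(0,M)$. This eigenvalue is therefore $\lambda(\Phi)$.

For $\Phi=F^C$, the equations are $y_{i+1}=(1+d_i-\lambda)y_i$, with indices modulo $\ell$. Hence $\lambda<1$ and $(1-\lambda)^{\ell-1}(1+M-\lambda)=1$, which gives
$$\lambda(F^C)\ge1-\eta. \tag{12}$$

We now join opposite sides of the cycle. Let $H_{i,\ell-i}=1$ for $1\le i<\ell$ with $2i\ne\ell$, and let all other entries of $H$ vanish. Then $H$ is symmetric. For $\Phi=\alpha F^C+sH$, the eigenvalue equation on the leading block is
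$$\big(\alpha A_C+sA_H+\operatorname{diag}(d)\big)y=\lambda y. \tag{13}$$
Choose a sequence $s\to\infty$ along which $(\lambda,y)$ converges to some $(\lambda^*,y^*)$. Dividing (13) by $s$ shows that $A_Hy^*=0$. Thus $y_i^*=y^*_{\ell-i}$ for $1\le i<\ell$.

Let $f_i=\sin(\pi i/\ell)$ for $0\le i\le\ell$. Multiply row $i$ of (13) by $f_i$ and sum. The terms containing $H$ cancel because $f_i=f_{\ell-i}$, and the term containing $d$ vanishes because $f_\ell=0$. In the limit, with $Z=\sum_{i=1}^{\ell-1}f_iy_i^*$,
$$\lambda^*Z=\alpha\Big(Z-\sum_{i=1}^{\ell-1}f_{i-1}y_i^*-f_{\ell-1}y_\ell^*\Big).$$
By the symmetry of $f$ and $y^*$,
$$\sum_{i=1}^{\ell-1}f_{i-1}y_i^*=\sum_{i=1}^{\ell-1}\frac{f_{i-1}+f_{i+1}}2\,y_i^*=Z\cos\frac\pi\ell .$$
Consequently,
$$(\alpha\kappa-\lambda^*)Z=\alpha f_{\ell-1}y_\ell^*\ge0.$$
If $Z=0$, then $y^*_\ell=1$, which contradicts this identity. Hence $\lambda^*\le\alpha\kappa$, and we can fix $s$ with
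$$0<\lambda(\alpha F^C+sH)\le\alpha\kappa+\eta. \tag{14}$$

Let $F^0$ be the sum of the unit circulations of all cycles of $\mathcal G$. For $\epsilon>0$, put $F=F^C+\epsilon F^0$ and $F'=\alpha F+sH$. The generator $Q$ with flow $F$ has digraph $\mathcal G$ and census $v$. The generator $Q'$ with flow $F'$ satisfies $Q'\succeq\alpha Q$. By (12), (14) and continuity,
$$\lim_{\epsilon\to0}\frac{R_0(Q')}{R_0(Q)}=\frac{\lambda(F^C)}{\lambda(\alpha F^C+sH)}\ge\frac{1-\eta}{\alpha\kappa+\eta}.$$
Letting $\eta\to0$ completes the proof. ∎

### B. Proof of Lemma 3: Structure forced by neutral sets

We use two properties of neutral sets.

(a) *A node of a neutral set $S$ receives an arc from outside $S$ if and only if it sends an arc out of $S$.* Indeed, $j\in S$ receives such an arc exactly when some row of $A$ indexed outside $S$ has a nonzero $j$th entry. It sends one exactly when the same holds for columns. These rows and columns span the same space.

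(b) *Neutrality survives the elimination of nodes.* Let $T\subsetneq\mathcal V$ have at least two nodes, and form the Schur complement
$$\tilde A=A_{TT}-A_{TT^c}(A_{T^cT^c})^{-1}A_{T^cT}.$$
This is the usual censoring of a Markov chain [18]. The matrix $\tilde A$ has zero row and column sums and is the Laplacian of an irreducible circulation $\tilde F$ on $T$. For $i\ne j$ we have $\tilde F_{ij}\ge F_{ij}$. The inequality is strict exactly when some path from $i$ to $j$ has a nonempty interior contained in $T^c$.

Let $S\subseteq T$ be neutral for $A$. Taking orthogonal complements gives
$$\{h:(Ah)_i=0\ \ \forall i\notin S\}=\{h:(A^\top h)_i=0\ \ \forall i\notin S\}.$$
The restrictions of these spaces to $T$ are the corresponding spaces for $\tilde A$ and $\tilde A^\top$. So $S$ is neutral for $\tilde A$.

If $T$ is the node set of a block, no path between distinct nodes of $T$ has a nonempty interior in $T^c$. Then $\tilde F$ is the restriction of $F$, and by (b) the block inherits the hypothesis of the lemma. We may therefore assume that $\mathcal G$ has no cut vertex.

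We argue by induction on $n$. For $n=2$, every circulation is symmetric. Let $n\ge3$, and suppose that $\mathcal G$ is not a single cycle. Some cycle then misses a node, since an extra arc on a cycle through all nodes creates a shorter cycle. Hence there is an inclusion-maximal proper strongly connected set $S$ with $|S|\ge2$.

*Step 1: The complement of $S$ is one node.* By maximality, every walk that leaves $S$ and returns to it visits all of $S^c$. Let $w_1,\dots,w_k$ be the interior nodes of a shortest such walk. They are distinct and make up $S^c$. Every arc from $S$ to $S^c$ ends at $w_1$, and every arc from $S^c$ to $S$ starts at $w_k$, since otherwise there would be a shorter walk.

By (a), the nodes of $S$ that send an arc to $w_1$ are exactly those that receive an arc from $w_k$. There are at least two such nodes, say $i_1$ and $i_2$, because a unique one would be a cut vertex. The set $S^c\cup\{i_1\}$ is strongly connected, hence neutral. Its node $w_1$ receives an arc from the outside node $i_2$. By (a), $w_1$ sends an arc out of this set, and so into $S$. Thus $w_1=w_k$, and $S^c$ is a single node $w$.

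*Step 2: The flow at $w$ is symmetric.* Neutrality of $S$ makes row $w$ of $A$ proportional to column $w$. As $A_{ww}>0$, we get $F_{wj}=F_{jw}$ for all $j$.

*Step 3: Elimination of $w$.* The Schur complement on $S$ has flow
$$\tilde F_{ij}=F_{ij}+\frac{F_{iw}F_{wj}}{A_{ww}},\qquad i\ne j. \tag{15}$$
Its digraph $\tilde{\mathcal G}$ joins every two neighbors of $w$ in both directions. It has no cut vertex, because an undirected path through $w$ can be shortened using one of these links.

Let $S'\subseteq S$ be strongly connected in $\tilde{\mathcal G}$. Then either $S'$ or $S'\cup\{w\}$ is strongly connected in $\mathcal G$. In the second case, $S'=(S'\cup\{w\})\cap S$ is an intersection of neutral sets. In both cases $S'$ is neutral for $A$, and hence for $\tilde A$ by (b).

By induction, $\tilde F$ is symmetric or $\tilde{\mathcal G}$ is a single cycle. Since $\tilde{\mathcal G}$ contains both arcs between $i_1$ and $i_2$, such a cycle would have length two. So $\tilde F$ is symmetric in either case. The last term in (15) is symmetric by Step 2. Therefore $F$ is symmetric. ∎
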